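\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal Q}

\title{\textbf{Dissipativity of Ideal Distillation Columns: Local Stability of Every Single-Feed Ternary Column and Global Storage Functions for End-Fed Columns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Learning a storage function from process data presupposes that one exists. This work studies that question for the textbook multicomponent distillation column, which has constant relative volatilities, constant molar flows and holdups, a total condenser, and no side draws. The main theorem states that every such column with three components and one feed is locally exponentially stable, and hence locally dissipative with a finite $\mathcal L_2$-gain. No condition is placed on the number of trays, the feed location, the reflux, or the holdups. When the single feed enters the reboiler or the top tray, we prove global exponential stability and a global finite gain for any number of components, using an explicit non-quadratic storage function. Finally, we construct a ternary column with four feeds and equal holdups in which almost no trajectory converges. This column admits no storage function for any finite $\mathcal L_2$-gain.

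\section{Introduction}
Dissipativity learning estimates a storage function and a supply rate, in the sense of Willems~\cite{Willems}, directly from data. Ye and Tang~\cite{YT25,YT26} represent both as quadratic forms in kernel features, so as to reach strongly nonlinear processes. In~\cite{YT25}, they appeal to the second law of thermodynamics for the dissipativity of process systems, and they test their method on a binary distillation column with constant relative volatility. For binary columns, global stability is a classical theorem of Rosenbrock~\cite{Rosenbrock}. His proof uses a sign structure of the Jacobian that is lost when a third component is added.

Much less is known for multicomponent mixtures. Doherty and Perkins~\cite{DP} studied uniqueness and stability for binary columns and the multicomponent flash. Rouchon and Creff~\cite{RC} proved that a single adiabatic flash is a gradient system. Storage functions built from thermodynamic availability~\cite{AY} have given sufficient conditions for column stability~\cite{CYF}, and a stability analysis under pressure, temperature and level control was announced in~\cite{YF}. The published instabilities that we know rely on azeotropes~\cite{BMRM,LDMM}, or on mass-based flows and energy balances~\cite{JS,Skogestad}. For the textbook model with three or more components, we know of no published theorem that gives even local stability for arbitrary tray numbers, reflux and holdups.

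We prove three results for this model, which is specified in Section~\ref{sec:model}.
\begin{itemize}
\item With one feed, entering the reboiler or the top tray, the column is globally exponentially stable and has a finite $\mathcal L_2$-gain, for any number of components (Theorem~\ref{thm:end}).
\item With three components and one feed on any stage, the steady state is locally exponentially stable (Theorem~\ref{thm:main}). This extends the local form of Rosenbrock's theorem to all conventional ideal ternary columns. We do not prove global stability for an interior feed.
\item With three components and four feeds, the column can be unstable even when all holdups are equal, and then no storage function certifies a finite gain (Theorem~\ref{thm:osc}). Thus Theorem~\ref{thm:main} depends on the layout of the column and cannot follow from ideal thermodynamics alone.
\end{itemize}

The proofs start from Underwood's transformation~\cite{Underwood}, a classical tool for steady-state design. We apply it to the dynamics, where it turns each column section into a cascade at total reflux. The relative entropy in the new coordinates is then a storage function, and the linearized section behaves like a resistor--capacitor network, or a relaxation system in the language of~\cite{Willems}. The difficulty with an interior feed is that the two sections have different storage functions, whose supply rates do not cancel at the feed. We overcome it with two further gain bounds for each section, valid at all frequencies. These bounds are expressed through the roots that serve as Riemann invariants in chromatography~\cite{RAA}. The instability in Theorem~\ref{thm:osc} uses a mechanism familiar from hyperbolic systems~\cite{BC}, namely a pair of reflected waves with round-trip gain above one.

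Section~\ref{sec:model} fixes the model. Section~\ref{sec:end} introduces Underwood coordinates and treats end-fed columns. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:osc} constructs the unstable column, and Section~\ref{sec:concl} lists what is left unresolved.

\emph{Notations}. The simplex of compositions of $c$ components is $\Delta\subset\mathbb R^c$, and $\mathcal T$ is the space of vectors whose entries sum to zero, complexified when needed. Products, quotients, logarithms and inequalities of vectors are taken entrywise. A scalar added to a matrix stands for that multiple of the identity. The closed first quadrant of $\mathbb C$ is $\Q$. Real inner products are extended bilinearly to complex vectors.

\section{Dissipative Distillation Columns}\label{sec:model}
Let $\alpha_1>\dots>\alpha_c>0$ be the relative volatilities. The vapor in equilibrium with a liquid $x\in\Delta$ is
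\[
k(x)=\theta(x)\,\alpha x,\qquad \theta(x)=1/\langle\alpha,x\rangle .
\]
Stage $0$ is the reboiler, stages $1,\dots,N$ are the trays, and stage $N+1$ is the drum of a total condenser. Vapor flows from stage $j$ to stage $j+1$ at rate $V_j$, and liquid returns at rate $L_j$. The dynamics are
\begin{equation}\label{eq:model}
\begin{gathered}
H_j\dot x_j=J_{j-1}-J_j+F_jz_j\qquad(0\le j\le N+1),\\
J_{-1}=-Bx_0,\qquad J_j=V_jk(x_j)-L_jx_{j+1}\quad(0\le j\le N),\qquad J_{N+1}=Dx_{N+1}.
\end{gathered}
\end{equation}
The holdups $H_j$ and the flows $V_j,L_j,B,D$ are positive constants. The feed rates $F_j=\langle\mathbf 1,J_j-J_{j-1}\rangle$ are then constants too. We require $F_j\ge0$ and $F_{N+1}=0$. The input $z$ consists of the feed compositions $z_j\in\Delta$, and the output is $y=(x_0,x_{N+1})$. The example in~\cite{YT25} has $c=2$, $N=2$, and a feed on tray $1$.

The set $\mathcal X=\Delta^{N+2}$ is compact, convex and forward invariant. Hence each constant input $z^*$ has a steady state $x^*$, whose output we denote by $y^*$.

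\begin{definition}
The column is \emph{dissipative} on $\mathcal X'\subset\mathcal X$ with supply rate $s$ if there is a storage function $U:\mathcal X'\to[0,\infty)$ such that
\[
U(x(t))-U(x(0))\le\int_0^t s(z,y)\,dt'
\]
along every trajectory in $\mathcal X'$. It has a \emph{finite $\mathcal L_2$-gain} on $\mathcal X'$ if this holds with $s=\gamma^2|z-z^*|^2-|y-y^*|^2$ for some $\gamma$.
\end{definition}

\begin{assumption}[Single feed]\label{ass:single}
Only stage $f\in\{0,\dots,N\}$ has a feed, and $z^*>0$. The pair $(V_j,L_j)$ is constant for $j<f$ and constant for $j\ge f$.
\end{assumption}

Any thermal state of the feed is allowed. Under Assumption~\ref{ass:single}, every $x_j^*$ is positive. Indeed, a component absent from one stage must be absent from every stream entering it, hence from all stages and from the feed.

Let $T_x$ be the derivative of $k$ at $x$, so that $T_xu=\theta(x)(\alpha u-\langle\alpha,u\rangle k(x))$ for $u\in\mathcal T$, and put $T_j=T_{x_j^*}$. The eigenvalue problem of the linearized column is
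\begin{equation}\label{eq:lin}
\lambda H_ju_j=m_{j-1}-m_j,\quad m_{-1}=-Bu_0,\quad m_j=V_jT_ju_j-L_ju_{j+1},\quad m_{N+1}=Du_{N+1}.
\end{equation}
Eliminating the stages above $j$ gives $m_j=Y_ju_j$, where
\begin{equation}\label{eq:up}
Y_{N+1}=D,\qquad Y_j=\frac{V_j}{L_j}\Big((Y_{j+1}+\lambda H_{j+1})^{-1}+L_j^{-1}\Big)^{-1}T_j,
\end{equation}
provided that the inverses exist. We will repeatedly use the following identity for $2\times2$ matrices:
\begin{equation}\label{eq:adj}
(K^{-1}+\omega)^{-1}=\frac{K+\omega\det K}{\det(1+\omega K)} .
\end{equation}
It gives an elementary fact about steady states that is needed later.

\begin{lemma}\label{lem:static}
Let $c=3$, with any feeds. The steady state is unique, and each $Y_j$ is analytic and invertible for $\lambda$ near $0$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the set of $2\times2$ matrices with nonnegative entries and positive determinant. It is closed under products and under adding positive scalars. By~\eqref{eq:adj}, it is also closed under $K\mapsto(K^{-1}+\omega)^{-1}$ for $\omega>0$.

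For $u=x-x'$ we have $k(x)-k(x')=\theta(x)(\alpha u-\langle\alpha,u\rangle k(x'))$. Taking the last two entries of $u$ as coordinates, this map of $u$ has the matrix
\[
\theta(x)\left[\begin{pmatrix}\alpha_2&0\\0&\alpha_3\end{pmatrix}+\begin{pmatrix}k_2(x')\\k_3(x')\end{pmatrix}\begin{pmatrix}\alpha_1-\alpha_2&\alpha_1-\alpha_3\end{pmatrix}\right]\in\mathcal P .
\]
For $x=x'$ it is $T_x$. Hence $Y_j\in\mathcal P$ at $\lambda=0$, which proves the second claim. The difference of two steady states solves~\eqref{eq:lin} with $\lambda=0$ and with such matrices in place of the $T_j$. Therefore $(B+Y_0)u_0=0$ for some $Y_0\in\mathcal P$. So $u_0=0$, and then all $m_j$ and $u_j$ vanish.
\end{proof}

\section{Storage Functions in Underwood Coordinates: End-Fed Case}\label{sec:end}
\subsection{Underwood coordinates}
Let Assumption~\ref{ass:single} hold. The \emph{upper section} consists of stages $f,\dots,N+1$ and carries the steady net flow $J=Dx_{N+1}^*>0$. If $f\ge1$, the \emph{lower section} consists of stages $0,\dots,f$ and carries $J=-Bx_0^*<0$. Fix one section, with flows $V,L$. Its entries of $J$ sum to $V-L$, and its consecutive stages satisfy
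\[
x_{j+1}^*=\Psi(x_j^*),\qquad \Psi(x)=(Vk(x)-J)/L .
\]
Define $\ell_\xi(x)=\sum_i\alpha_ix_i/(\alpha_i-\xi)$. Direct substitution gives
\begin{equation}\label{eq:ell}
\ell_\xi(k(x))=1+\xi\,\theta(x)\,\ell_\xi(x).
\end{equation}
Underwood's equation $\ell_\xi(J)=V$ has $c$ roots $\phi_1>\dots>\phi_c>0$. One lies between each pair of consecutive volatilities. The remaining root lies in $(0,\alpha_c)$ for the upper section, since $\ell_0(J)=D<V$, and in $(\alpha_1,\infty)$ for the lower section. Put
\[
e^l=\frac{\phi_l}{L}\,\frac{J}{\alpha-\phi_l\mathbf 1},\qquad
p_l(x)=\frac{\ell_{\phi_l}(x)}{\ell_{\phi_l}(e^l)},\qquad
\tau(p)=\frac{\phi p}{\langle\phi,p\rangle}.
\]
The number $\ell_{\phi_l}(e^l)=(\phi_l/L)\sum_i\alpha_iJ_i/(\alpha_i-\phi_l)^2$ has the sign of $J$.

\begin{prop}\label{prop:und}
\emph{(a)} The linear map $p=(p_1,\dots,p_c)$ is invertible and preserves the sum of the entries. For $x\in\Delta$,
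\[
p(\Psi(x))=(V/L)\,\theta(x)\,\phi\,p(x)=\tau(p(x)).
\]
\emph{(b)} On every stage of the section, $p(x_j^*)>0$.

\noindent\emph{(c)} When $p(x)>0$, define the inner product $W_x(u,v)=\sum_lp_l(u)p_l(v)/p_l(x)$ on $\mathcal T$. If also $x\in\Delta$, then
\begin{equation}\label{eq:metric}
W_{\Psi(x)}(T_xu,v)=(L/V)\,W_x(u,v),
\end{equation}
and $T_x$ is self-adjoint for $W_x$.
\end{prop}
\begin{proof}
(a) Partial fractions give
\begin{equation}\label{eq:pf}
\ell_\xi(e^l)=\frac{\phi_l}{L}\,\frac{\ell_\xi(J)-V}{\xi-\phi_l}.
\end{equation}
This vanishes at the other roots, and at $\xi=0$ it shows that the entries of $e^l$ sum to $1$. Hence the $e^l$ form a basis, $p$ is its coordinate map, and $p$ preserves sums. The first equality follows from~\eqref{eq:ell} and $\ell_{\phi_l}(J)=V$. The second follows because the entries of $\Psi(x)$ sum to $1$.

(b) In the upper section $\ell_{\phi_l}(x_{N+1}^*)=V/D$, and in the lower section $\ell_{\phi_l}(x_0^*)=-V/B$. So $p>0$ at the product end. By (a), each $p_l$ has the same sign on consecutive stages.

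(c) The derivative of $\Psi$ is $(V/L)T_x$. Logarithmic differentiation of (a) shows that $(V/L)p(T_xu)/p(\Psi(x))$ and $p(u)/p(x)$ differ by a multiple of $\mathbf 1$. Pairing with $p(v)$, whose entries sum to zero, gives~\eqref{eq:metric}. Consequently $W_x(u,T_xv)=(V/L)W_{\Psi(x)}(T_xu,T_xv)$ is symmetric in $u$ and $v$.
\end{proof}

\subsection{An explicit storage function}
Suppose now that $f\in\{0,N\}$, and let $\pi_j=p(x_j)$ for $j\le N$. The section and the remaining quantities are chosen as follows.
\begin{itemize}
\item If $f=0$, use the upper section. Put $\pi_{N+1}=p(x_{N+1})$, $h_j=H_j$ for all $j$, $E_j=L$ for $0\le j\le N$, and $(j_D,q,D')=(N+1,\pi_{N+1},D)$.
\item If $f=N\ge1$, use the lower section and let $\kappa=L/V$. Put $\pi_{N+1}=p((Vx_{N+1}-J)/L)$. Put $h_j=H_j$ for $j\le N$ and $h_{N+1}=\kappa L_NH_{N+1}/V_N$. Put $E_j=L$ for $0\le j<N$, $E_N=\kappa L_N$, and $(j_D,q,D')=(N,\tau(\pi_N),\kappa D)$.
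\end{itemize}
Write $\Gamma(\pi,\pi')=\langle\pi-\pi',\log(\pi/\pi')\rangle\ge0$.

\begin{theorem}\label{thm:end}
Let Assumption~\ref{ass:single} hold with $f\in\{0,N\}$ and any $c\ge2$.

\noindent\emph{(i)} Wherever all $\pi_j>0$, the function $S=\sum_jh_j\langle\pi_j,\log(\pi_j/\pi_j^*)\rangle\ge0$ satisfies
\begin{equation}\label{eq:S}
\dot S=F_f\big\langle p(z-z^*),\log(\pi_f/\pi_f^*)\big\rangle-B\,\Gamma(\pi_0,\pi_0^*)-D'\,\Gamma(q,q^*)-\sum_{j=0}^NE_j\,\Gamma(\tau(\pi_j),\pi_{j+1}).
\end{equation}
\emph{(ii)} For $z=z^*$, there are $C,\epsilon>0$ such that $|x(t)-x^*|\le Ce^{-\epsilon t}|x(0)-x^*|$ for all $x(0)\in\mathcal X$.

\noindent\emph{(iii)} The column has a finite $\mathcal L_2$-gain on all of $\mathcal X$, for all inputs with values in $\Delta$.
\end{theorem}
\begin{proof}
(i) Within the section, $J_j-J=L(\Psi(x_j)-x_{j+1})$. When $f=N$, we also use
\[
J_N-J_N^*=L_N(k(x_N)-x_{N+1})+D(k(x_N)-k(x_N^*))
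\]
and $H_{N+1}\dot x_{N+1}=V_N(k(x_N)-x_{N+1})$. Subtract the steady balances from~\eqref{eq:model} and apply $p$. With $E_{-1}=E_{N+1}=0$, both cases give
\begin{equation}\label{eq:pi}
\begin{aligned}
h_j\dot\pi_j={}&E_{j-1}(\tau(\pi_{j-1})-\pi_j)-E_j(\tau(\pi_j)-\pi_{j+1})\\
&-\delta_{j0}B(\pi_0-\pi_0^*)-\delta_{jj_D}D'(q-q^*)+\delta_{jf}F_f\,p(z-z^*).
\end{aligned}
\end{equation}
Pair~\eqref{eq:pi} with $\log(\pi_j/\pi_j^*)$ and sum over $j$. Since $\pi_{j+1}^*=\tau(\pi_j^*)$, the vectors $\log(\pi_j/\pi_j^*)$ and $\log(\tau(\pi_j)/\pi_{j+1}^*)$ differ by a multiple of $\mathbf 1$. Each term of~\eqref{eq:pi} is orthogonal to $\mathbf 1$, and~\eqref{eq:S} follows.

(ii) We first show that all $\pi_j$ are positive after a fixed time. Fix $l$ and let $w_j$ be the $l$th entry of $h_j\pi_j$. By Proposition~\ref{prop:und}(a), $\tau$ multiplies this entry by $V\theta(x_j)\phi_l/L$, which lies between two positive constants on $\mathcal X$. Hence~\eqref{eq:pi} reads $\dot w=G(t)w+g$, with a constant $g\ge0$ and $g_0>0$. The matrix $G(t)$ is bounded and tridiagonal, and its sub- and superdiagonal entries are bounded below by a positive constant. Its column sums are nonpositive, and that of column $0$ is at most $-B/h_0$.

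Over time intervals with length in $[1/2,1]$, all entries of the transition matrix are therefore bounded below by a positive constant. It follows that every nonnegative homogeneous solution loses a fixed fraction of its sum in each unit of time. So the free response tends to zero uniformly. The response to $g$ is bounded below by a positive constant for $t\ge1$. Hence all $\pi_j>0$ for $t\ge t_0$, with $t_0$ independent of $x(0)$.

For positive probability vectors, $\Gamma(\pi,\pi')\ge|\pi-\pi'|^2$, and $\tau$ is Lipschitz. Working upward from stage $0$, we see that the dissipation in~\eqref{eq:S} is at least a constant times $\sum_j|\pi_j-\pi_j^*|^2$. By Pinsker's inequality and $\log r\le r-1$, this sum is comparable to $S$. So $S$ decays exponentially after $t_0$. Gr\"onwall's inequality on $[0,t_0]$ gives (ii).

(iii) Let $\Phi_t$ be the flow for $z=z^*$. Choose $t_1$ such that $|\Phi_{t_1}(x)-x^*|^2\le\frac12|x-x^*|^2$ on $\mathcal X$, and put $U(x)=4\int_0^{t_1}|\Phi_t(x)-x^*|^2dt$. Its derivative along this flow is at most $-2|x-x^*|^2$, and its gradient is $O(|x-x^*|)$. The input enters~\eqref{eq:model} additively, so $\dot U\le\gamma^2|z-z^*|^2-|x-x^*|^2$ for some $\gamma$.
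\end{proof}

\begin{remark}
For $f=0$, the first three terms of~\eqref{eq:S} depend only on $(z,y)$. They form a non-quadratic supply rate of the kind sought in~\cite{YT25}. Moreover, $r\log(r/r^*)-r+r^*$ is $(r-r^*)^2$ times a positive analytic function of $r>0$. So $S$ is a sum of $c(N+2)$ squares of analytic features that vanish at $x^*$, which is the finite-rank form considered in~\cite{YT26}.
\end{remark}

\section{Dissipativity of Ternary Columns}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $c=3$ and let Assumption~\ref{ass:single} hold, with arbitrary $N$, $f$, volatilities, flows and holdups. Every eigenvalue of the linearization at the steady state has negative real part. Hence $x^*$ is locally exponentially stable, and the column has a finite $\mathcal L_2$-gain on a neighborhood of $x^*$, with a quadratic storage function.
\end{theorem}

Section~\ref{sec:roots} describes how the matrices $T_j$ vary along the column. Section~\ref{sec:bounds} derives two gain bounds for a section, and Section~\ref{sec:glue} combines them at the feed.

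\subsection{Polynomial representation}\label{sec:roots}
Let $A(\xi)=\prod_{i=1}^3(\xi-\alpha_i)$. We identify $u\in\mathcal T$ with the polynomial
\[
u(\xi)=A(\xi)\sum_i\frac{u_i}{\xi-\alpha_i}.
\]
This identifies $\mathcal T$ with the polynomials of degree at most one, and the slope of $u$ is $u'=\langle\alpha,u\rangle$. For positive $x\in\Delta$, put
\begin{equation}\label{eq:P}
P_x(\xi)=A(\xi)\sum_i\frac{k_i(x)}{\xi-\alpha_i}=(\xi-a)(\xi-b),\qquad\alpha_1>a>\alpha_2>b>\alpha_3 .
\end{equation}
The formula for $T_x$ becomes
\begin{equation}\label{eq:T}
(T_xu)(\xi)=\theta(x)\big(\xi u(\xi)-u'P_x(\xi)\big).
\end{equation}
Thus $T_x$ multiplies the value $u(a)$ by $\theta a$, and the value $u(b)$ by the smaller number $\theta b$. Its eigenvectors are $\xi-b$ and $\xi-a$. Write $(a_j,b_j)$ for the roots at $x_j^*$.

\begin{lemma}\label{lem:mono}
Under Assumption~\ref{ass:single}, $a_{j+1}<a_j$ and $b_{j+1}<b_j$ for all $j$.
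\end{lemma}
\begin{proof}
Use the section that contains stages $j$ and $j+1$, and let $g_x(\xi)=\sum_l\phi_lp_l(x)/(\xi-\phi_l)$. We have $P_x=-\theta A\,\ell_\xi(x)$ and $A\,(V-\ell_\xi(J))=V\prod_l(\xi-\phi_l)$. By~\eqref{eq:pf}, $P_x$ is therefore a positive multiple of $g_x\prod_l(\xi-\phi_l)$. When $p(x)>0$, the function $g_x$ decreases from $+\infty$ to $-\infty$ between consecutive poles, so its two zeros are the roots of $P_x$. By Proposition~\ref{prop:und}(a), $g_{\Psi(x)}$ is a positive multiple of $\xi g_x(\xi)-\langle\phi,p(x)\rangle$. This is negative at both zeros of $g_x$, so both zeros move to the left.
\end{proof}

\subsection{Gain bounds for one section}\label{sec:bounds}
\begin{definition}
An operator $K$ on $\mathcal T$ is \emph{sectorial} for an inner product $W$ if $W(Ku,\bar u)\in\Q\setminus\{0\}$ for all $u\ne0$. An \emph{elementary step} replaces $K$ by a positive multiple of $K$, of $K+\omega$, or of $(K^{-1}+\bar\omega)^{-1}$, where $\omega\in\Q$.
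\end{definition}

We will use that $\operatorname{Re}(\bar\omega\omega')\ge0$, and hence $|\omega+\omega'|\ge|\omega|$, for $\omega,\omega'\in\Q$.

\begin{lemma}\label{lem:step}
Let $K$ be sectorial for $W$, and write it in a real $W$-orthogonal basis. Then $K_{ii}$ and $\det K/K_{ii}$ lie in $\Q\setminus\{0\}$. An elementary step preserves sectoriality and increases neither $|K_{21}/K_{11}|$ nor $|K_{12}/K_{11}|$.
\end{lemma}
\begin{proof}
The operator $K$ is invertible. For $m=Ku$, the number $W(K^{-1}m,\bar m)$ is the conjugate of $W(Ku,\bar u)$. This shows that elementary steps preserve sectoriality. It also gives the first claim, since $K_{ii}/\det K$ is a diagonal entry of $K^{-1}$.

Adding $\omega$ keeps the off-diagonal entries and does not decrease $|K_{11}|$. By~\eqref{eq:adj}, $(K^{-1}+\bar\omega)^{-1}$ is a scalar multiple of $K+\bar\omega\det K$. This matrix has the off-diagonal entries of $K$, and its first diagonal entry is $K_{11}(1+\bar\omega\det K/K_{11})$. The last factor has real part at least $1$.
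\end{proof}

\begin{prop}\label{prop:section}
Fix real numbers $b<\alpha_*<a$. Let $W_0,\dots,W_n$ be inner products and $R_1,\dots,R_n$ real operators on the polynomials of degree at most one. Suppose that:
\begin{enumerate}
\item $W_0(\xi-b,\xi-a)=0$, and $W_i(R_iu,v)=c_iW_{i-1}(u,v)$ with $c_i>0$;
\item $R_i$ multiplies the values at two points $a^i,b^i$ by positive numbers, the factor at $a^i$ being the larger;
\item $\alpha_*<a^i\le a$ for all $i$, and $b\ge b^1\ge\dots\ge b^n$.
\end{enumerate}
Start from a positive scalar. For $i=n,\dots,1$, apply any elementary steps and then multiply on the right by $R_i$. Finish with any elementary steps. The resulting operator $K$ is sectorial for $W_0$, and in the basis $(\xi-b,\xi-a)$,
\begin{equation}\label{eq:gains}
|K_{21}|<|K_{11}|,\qquad |K_{12}|<\frac{a-\alpha_*}{\alpha_*-b}\,|K_{11}| .
\end{equation}
\end{prop}
\begin{proof}
Comparing the values at $a^i$ and $b^i$ gives three facts.
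\begin{itemize}
\item[(F1)] If $b^i\le r<a^i$, then $R_i(\xi-r)$ is a positive multiple of $\xi-r'$ with $b^i\le r'\le r$.
\item[(F2)] $R_i^{-1}(\xi-a)$ is a positive multiple of $\xi-r'$ with $a^i\le r'\le a$.
\item[(F3)] $R_i^{-1}(\xi-\alpha_*)$ is negative at $\xi=\alpha_*$.
\end{itemize}
Put $v=\xi-a$ and $v_0=\xi-b$, so that $r_0=b$ is the root of $v_0$. By (F1) and hypothesis 3, we can define $v_i=\xi-r_i$ inductively as a positive multiple of $R_iv_{i-1}$, with $b^i\le r_i\le r_{i-1}$. Hypothesis 1 shows that $(v_i,v)$ is a $W_i$-orthogonal basis.

We claim that, until the multiplication by $R_i$ and after the multiplication by $R_{i+1}$, the current operator $K$ is sectorial for $W_i$ and satisfies
\begin{equation}\label{eq:inv}
Kv_i\parallel v_i+\eta v,\quad|\eta|<1,\qquad
K^{-1}v\parallel v+\eta'v_i,\quad|\eta'|<\varrho_i:=\frac{a-\alpha_*}{\alpha_*-r_i}.
\end{equation}
Here $\parallel$ denotes proportionality over $\mathbb C$. In the basis $(v_i,v)$ we have $\eta=K_{21}/K_{11}$ and $\eta'=-K_{12}/K_{11}$. So the claim holds for the initial scalar, and elementary steps preserve it by Lemma~\ref{lem:step}. For $i=0$ it is~\eqref{eq:gains}.

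It remains to pass from $K$ to $KR_i$. Sectoriality for $W_{i-1}$ follows from
\[
c_iW_{i-1}(KR_iu,\bar u)=W_i(KR_iu,R_i\bar u).
\]
Since $r_i\le r_{i-1}<a$, we can write $v_i=(1+\epsilon)v_{i-1}-\epsilon v$ with $\epsilon\ge0$. Hence $KR_iv_{i-1}\parallel(1+\epsilon)v_{i-1}+(\eta-\epsilon)v$. The new value of $\eta$ is $(\eta-\epsilon)/(1+\epsilon)$, which has modulus below $1$.

Next, $R_i^{-1}v_i=\kappa v_{i-1}$ with $\kappa>0$. By (F2), $R_i^{-1}v=\sigma v+\nu v_{i-1}$ with $\sigma>0$ and $\nu\ge0$. The new value of $\eta'$ is therefore $(\nu+\kappa\eta')/\sigma$. The polynomial $v+\varrho_iv_i$ is a positive multiple of $\xi-\alpha_*$, so (F3) gives
\[
-\sigma(a-\alpha_*)+(\nu+\kappa\varrho_i)(\alpha_*-r_{i-1})<0 .
\]
Thus $|\nu+\kappa\eta'|/\sigma<(\nu+\kappa\varrho_i)/\sigma<\varrho_{i-1}$, which proves the claim.
\end{proof}

\subsection{Interconnection at the feed}\label{sec:glue}
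The next result allows the two inner products to differ by any amount.

\begin{prop}\label{prop:glue}
Let $K$ and $K'$ be sectorial for inner products $W$ and $W'$ that have a common real orthogonal basis. Suppose that, in this basis,
\begin{equation}\label{eq:small}
|K_{21}K'_{12}|<|K_{11}K'_{22}|,\qquad|K_{12}K'_{21}|<|K_{11}K'_{22}| .
\end{equation}
Then $K+K'$ is invertible.
\end{prop}
\begin{proof}
Suppose that $m=Ku=-K'u$ with $u\ne0$, and let subscripts denote coordinates in the given basis. Scale the inner products to $\operatorname{diag}(1,\rho)$ and $\operatorname{diag}(1,\rho')$. Then
\[
\bar u_1m_1+\rho\,\bar u_2m_2\in\Q\setminus\{0\},\qquad
-(\bar u_1m_1+\rho'\bar u_2m_2)\in\Q\setminus\{0\}.
\]
Positive combinations show that $(\rho-\rho')\bar u_2m_2$ and $(\rho'-\rho)\bar u_1m_1$ lie in $\Q\setminus\{0\}$. Hence $\rho\ne\rho'$, and all $u_i,m_i$ are nonzero. Put $q_i=m_i/u_i$.

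If $\rho<\rho'$, then $q_1,-q_2\in\Q$. By Lemma~\ref{lem:step}, $d=\det K/K_{11}$ and $d'=\det K'/K'_{22}$ lie in $\Q$. Elimination gives
\[
\frac{K_{21}}{K_{11}}\,m_1=(q_2-d)u_2,\qquad\frac{K'_{12}}{K'_{22}}\,m_2=(q_1+d')u_1 .
\]
The right sides have modulus at least $|m_2|$ and $|m_1|$, respectively. Multiplying contradicts the first inequality in~\eqref{eq:small}.

If $\rho>\rho'$, then $-q_1,q_2\in\Q$, and
\[
K_{12}u_2=(q_1-K_{11})u_1,\qquad K'_{21}u_1=-(q_2+K'_{22})u_2 .
\]
The right sides have modulus at least $|K_{11}u_1|$ and $|K'_{22}u_2|$. Multiplying contradicts the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The spectrum is invariant under conjugation, so it suffices to exclude eigenvalues $\lambda\in\Q$. Put $(a,b)=(a_f,b_f)$, $\varrho=(a-\alpha_2)/(\alpha_2-b)$, and use the basis $(\xi-b,\xi-a)$. Each section defines an inner product at $x_f^*$. By Proposition~\ref{prop:und}(c), $T_f$ is self-adjoint for both, so its eigenbasis is orthogonal for both.

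For the upper section, apply Proposition~\ref{prop:section} with $\alpha_*=\alpha_2$, $W_i=W_{x^*_{f+i}}$ and $R_i=T_{f+i-1}$. The hypotheses follow from~\eqref{eq:metric}, \eqref{eq:P}, \eqref{eq:T} and Lemma~\ref{lem:mono}. The recursion~\eqref{eq:up} has the required form, and sectoriality guarantees that its inverses exist. Hence $K=Y_f+\lambda H_f$ is sectorial, with
\[
|K_{21}|<|K_{11}|,\qquad|K_{12}|<\varrho\,|K_{11}| .
\]

Elimination from below gives $-m_{j-1}=Y'_ju_j$ for $j\le f$, where
\[
Y'_0=B,\qquad Y'_{j+1}=\frac{L_j}{V_j}\Big(\big[(Y'_j+\lambda H_j)T_j^{-1}\big]^{-1}+V_j^{-1}\Big)^{-1}.
\]
Apply Proposition~\ref{prop:section} to the lower section after the reflection $\xi\mapsto-\xi$. The triple $(b,\alpha_*,a)$ is replaced by $(-a,-\alpha_2,-b)$, and we take $W_i=W_{x^*_{f-i}}$ and $R_i=T_{f-i}^{-1}$. Then $(a^i,b^i)=(-b_{f-i},-a_{f-i})$, and the same four facts verify the hypotheses. The reflection exchanges the two basis vectors up to sign. Hence $K'=Y'_f$ is sectorial, with
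\[
|K'_{12}|<|K'_{22}|,\qquad|K'_{21}|<\varrho^{-1}|K'_{22}| .
\]
If $f=0$, then $K'=B$ has these properties for any inner product.

Both inequalities in~\eqref{eq:small} follow. The balance at the feed is $(K+K')u_f=0$, so $u_f=0$ by Proposition~\ref{prop:glue}. Then $m_f=m_{f-1}=0$, and~\eqref{eq:lin} gives $u_j=0$ on all stages.

Finally, the Lyapunov equation supplies a positive definite quadratic form $U$ in $x-x^*$ whose derivative for $z=z^*$ is at most $-2|x-x^*|^2$ near $x^*$. The gain bound follows as in Theorem~\ref{thm:end}(iii).
\end{proof}

\section{A Ternary Column without a Storage Function}\label{sec:osc}
Lemma~\ref{lem:mono} can fail when there are several feeds. The following construction exploits this.

\begin{theorem}\label{thm:osc}
There is a column~\eqref{eq:model} with $c=3$, four feeds and all $H_j=1$, and a constant input $z^*$, with the following properties.
\begin{enumerate}
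\item Its only steady state has an eigenvalue with positive real part.
\item For almost every initial state, $y(t)$ has no limit.
\item It is not dissipative on $\mathcal X$ for any continuous supply rate that satisfies $s(z^*,y)<0$ for all $y\ne y^*$. In particular, it has no finite $\mathcal L_2$-gain.
\end{enumerate}
\end{theorem}

\subsection{Construction of the steady state}
Take $\alpha=(\Lambda,1,1/\Lambda)$. Any $1/\Lambda<b<1<a<\Lambda$ determine a positive composition $x(a,b)$ through~\eqref{eq:P}, with $k_i=P_x(\alpha_i)/A'(\alpha_i)$. Evaluating~\eqref{eq:P} at $0$ and $1$ gives
\[
\theta=ab,\qquad k_2=\frac{(a-1)(1-b)}{(\Lambda-1)(1-1/\Lambda)} .
\]
As $\Lambda\to\infty$, we have $k\to(1,0,0)$ and $x\to(0,0,1)$, uniformly for bounded $a$ and for $b$ bounded away from $0$.

Let $N=n+1+M$, with the flows in Table~\ref{tab}, $B=109-200/\Lambda$ and $D=103$. The feeds are on stages $1$, $n$, $n+1$ and $N$.
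\begin{table}[h]
\centering
\caption{Flows of the unstable column.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$j$&$0$&$1,\dots,n-1$&$n$&$n+1,\dots,N-1$&$N$\\
\midrule
$V_j$&$200/\Lambda$&$100$&$101$&$102$&$104$\\
$L_j$&$109$&$108$&$107$&$106$&$1$\\
\bottomrule
\end{tabular}
\end{table}

Fix $a=5/4$, $b=7/10$, $\tilde a=1.03$ and $\psi=106/(102\tilde a)$, so that $1<\psi<\tilde a$. Define $\beta_i\in(0,1)$ by
\[
107(\tilde a-1)\frac{1-\beta_0}{\tilde a\beta_0}=101(a-1)(1-b),\qquad\beta_{i+1}=\frac{\psi}{1+\psi-\beta_i}.
\]
Then $0<1-\beta_{i+1}\le(1-\beta_i)/\psi$, so $\beta_i\to1$. Prescribe
\[
x_1^*=\dots=x_n^*=\hat x:=x(a,b),\qquad x^*_{n+1+i}=x(\tilde a,\beta_i)\quad(0\le i\le M),\qquad x^*_{N+1}=k(x_N^*).
\]
Let $x^*_{0,i}=109\hat x_i/(B+V_0\theta_0\alpha_i)$, where $\theta_0>0$ is chosen so that the entries sum to $1$. Summing $(B+V_0\theta_0\alpha_i)x^*_{0,i}$ shows that $\theta_0=\theta(x_0^*)$, so the reboiler is in balance. The drum is in balance too.

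Put $\sigma=V_0\theta_0/B$. Since $\theta_0\le\Lambda$, we have $\sigma\le2$ for large $\Lambda$. Also $V_0k_1(x_0^*)\le109\hat x_1\le109/(ab\Lambda)$, so $k_1(x_0^*)<0.63$. The other two entries of $k(x_0^*)$ sum to $\theta_0(x^*_{0,2}+x^*_{0,3}/\Lambda)=O(\theta_0/\Lambda)$. Hence $\theta_0/\Lambda$ and $\sigma$ are bounded away from $0$. The roots at $x_0^*$ satisfy $a_0b_0=\theta_0$ and $b_0<1$, so
\begin{equation}\label{eq:P0}
\sigma P_{x_0^*}(a)\to-\infty\qquad(\Lambda\to\infty).
\end{equation}

The flow $J_j$ is clearly constant for $1\le j\le n-1$. For $n+1\le j\le N-1$, \eqref{eq:ell} and the recursion for $\beta_i$ give
\[
-A(\xi)\,\ell_\xi(J_j)=102\big[(\xi-\tilde a)(\xi-1)(\xi-\psi)-A(\xi)\big].
\]
So $J_j$ is constant there too, and evaluation at $\xi=1$ shows that its second entry is zero. The second entry of $J_n$ is zero by the choice of $\beta_0$.

It remains to check that the four vectors $F_jz_j^*=J_j-J_{j-1}$ are nonnegative. Across the five columns of Table~\ref{tab}, the first entry of $J_j$ tends to $0,100,101,102,103$ as $\Lambda\to\infty$. The third entry tends to $-109,-108,-107,-106,0$. Both limits are uniform in $n$ and $M$. The second entry takes the nondecreasing values
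\[
-\frac{109\hat x_2}{1+\sigma},\qquad-20.5\,\hat x_2,\qquad0,\qquad0,\qquad103\,k_2(x_N^*).
\]
Hence, for large $\Lambda$, $x^*$ is the steady state for admissible feeds.

\subsection{Reflection of waves at the two ends}
On stages $1,\dots,n$, system~\eqref{eq:lin} splits into two scalar systems for the values at $a$ and at $b$. Their wave speeds are
\[
v_a=100a^2b-108=1.375>0,\qquad v_b=100ab^2-108=-46.75<0 .
\]
The rest of the column imposes $m_n=Yu_n$ and $m_0=-Y'u_1$, where
\[
Y=Y_n,\qquad Y'=109(B+\lambda)(B+\lambda+V_0T_0)^{-1}.
\]
Both matrices are independent of $n$. They are analytic and invertible near $\lambda=0$, in the case of $Y$ by Lemma~\ref{lem:static}.

\begin{prop}\label{prop:refl}
Let $\lambda=0$.

\noindent\emph{(a)} The polynomials $m=-Y'u$ with $m(a)=v_au(a)$ form a line $m(b)=\kappa_0m(a)$, and $\kappa_0\to1$ as $\Lambda\to\infty$.

\noindent\emph{(b)} For large $M$, the polynomials $m=Yu$ with $m(b)=v_bu(b)$ form a line $m(b)=\kappa_1m(a)$. The number $\kappa_1$ does not depend on $\Lambda$, and $\kappa_1\to-6/5$ as $M\to\infty$.
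\end{prop}
\begin{proof}
(a) We have $-109u=m+(V_0/B)T_0m$. Evaluating at $a$ by~\eqref{eq:T}, the condition becomes
\[
(109/v_a+1+\sigma a)\,m(a)=\sigma P_{x_0^*}(a)\,m' .
\]
By~\eqref{eq:P0}, the slope $m'$ is $o(1)\,m(a)$.

(b) One linear condition is imposed, so nonzero solutions exist. Take one, normalized by $|m(a)|+|m(b)|=1$. Let $\tilde u_i$ and $\tilde T_i$ denote the perturbation and the matrix on stage $n+1+i$. At $\lambda=0$,
\[
m=101T_nu-107\tilde u_0=102\tilde T_i\tilde u_i-106\tilde u_{i+1}=103\tilde T_M\tilde u_M\qquad(0\le i<M).
\]
By~\eqref{eq:T}, these polynomial equations do not involve $\Lambda$. All bounds below are uniform in $M$ and in the chosen solution.

Put $g_i=\tilde u_i(\tilde a)$. Evaluation at $\tilde a$ gives $g_M=O(1)$ and $g_i=\psi g_{i+1}/(\tilde a\beta_i)+O(1)$. The coefficient tends to $\psi/\tilde a<1$, so the $g_i$ are bounded. Hence $T_nu$ is bounded at $\tilde a$. It is also bounded at $b$, because $u(b)=m(b)/v_b$. So $T_nu$ and $\tilde u_0$ are bounded.

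Put $w_i=\tilde u_i(1)$. By~\eqref{eq:T}, $(\tilde T_i\tilde u_i)(1)=\tilde a\beta_i(\beta_iw_i+(1-\beta_i)g_i)$, so
\[
w_{i+1}=\frac{\beta_i^2}{\psi}\,w_i+\frac{\beta_i(1-\beta_i)}{\psi}\,g_i-\frac{m(1)}{106}.
\]
Since $\beta_i\to1$, $\psi>1$ and $w_0$ is bounded, we get $w_M=-m(1)/(106(1-1/\psi))+o(1)$. The top equation gives $m(1)=103\tilde a\,w_M+o(1)$. Together these force $m(1)\to0$. Hence the solutions form a line that tends to the span of $\xi-1$, and $\kappa_1\to(b-1)/(a-1)=-6/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Fix $\Lambda$ and $M$ so large that $\kappa_1/\kappa_0<-1$. For $v\in\{v_a,v_b\}$, the scalar system has the solutions
\[
u_j=\zeta^j,\qquad m_j=(v+108-108\zeta)\zeta^j,\qquad\text{where }(v+108-108\zeta)(1-\zeta^{-1})=-\lambda .
\]
For small $\lambda$, the two roots are analytic. They are $\zeta=1-\lambda/v+O(\lambda^2)$ and $\chi=1+v/108+O(\lambda)$, with $|\chi_a|>1>|\chi_b|>0$. The general solution on stages $1,\dots,n$ is thus
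\[
u_j(a)=C_1\zeta_a^j+C_2\chi_a^{j-n},\qquad u_j(b)=C_3\zeta_b^j+C_4\chi_b^j .
\]
The conditions $m_0=-Y'u_1$ and $m_n=Yu_n$ form a $4\times4$ linear system for the $C_i$. Every small zero $\lambda$ of its determinant is an eigenvalue of the column.

Put $\lambda=\nu/n$ and let $n\to\infty$. The coefficients of this system converge locally uniformly in $\nu\in\mathbb C$. In the limit, $C_2$ enters only $u_n(a)$ and $C_4$ enters only $u_1(b)$, so these two values are free. The other values satisfy
\[
\begin{gathered}
m_0(a)=v_au_1(a),\qquad m_n(b)=v_bu_n(b),\\
m_n(a)=e^{-\nu/v_a}m_0(a),\qquad m_n(b)=e^{-\nu/v_b}m_0(b).
\end{gathered}
\]
By Proposition~\ref{prop:refl} and the invertibility of $Y$ and $Y'$, the limiting determinant vanishes exactly when
\[
e^{\nu(1/v_a-1/v_b)}=\kappa_1/\kappa_0 .
\]
Its zeros are isolated and have positive real part. By Hurwitz's theorem, the column has an eigenvalue with positive real part for all large $n$. With Lemma~\ref{lem:static}, this proves property 1.

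Suppose that $y(t)$ converges. Then $x_0$ is constant on the $\omega$-limit set, which is invariant. By~\eqref{eq:model}, $J_0,x_1,J_1,x_2,\dots$ are successively constant on it. So the limit set is a steady state, and $x(t)\to x^*$. By the center-stable manifold theorem~\cite[Theorem III.7]{Shub}, all trajectories that stay near $x^*$ lie in a $C^1$ manifold whose codimension is the number of eigenvalues with positive real part. The flow maps are local diffeomorphisms. Hence the initial states that converge to $x^*$ form a null set, which proves property 2.

If a storage function as in property 3 existed, then $\int_0^\infty-s(z^*,y)\,dt\le U(x(0))<\infty$ for every initial state. The integrand is nonnegative and uniformly continuous, so it would tend to zero. Then $y(t)\to y^*$ for every initial state, contradicting property 2.
\end{proof}

\section{Conclusion}\label{sec:concl}
For ideal columns with constant molar flows and holdups, a storage function for a finite gain exists near the steady state of every single-feed ternary column. It exists on the whole state space, for any number of components, when the single feed enters the reboiler or the top tray. With four feeds, three components already suffice for no such function to exist, whatever kernel or data are used to search for it.

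Three questions are not settled here. We have not proved global stability of a ternary column with an interior feed. We do not know whether two or three feeds can destabilize a ternary column. Finally, the unstable column is obtained by taking limits, and we give no estimate of the number of trays it needs.

\begin{thebibliography}{99}
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, pp. 321--393, 1972.
\bibitem{YT25} X. Ye and W. Tang, ``Technical report for dissipativity learning in reproducing kernel Hilbert space,'' arXiv:2510.27669, 2025.
\bibitem{YT26} X. Ye and W. Tang, ``Dissipativity analysis of nonlinear systems: A linear--radial kernel-based approach,'' arXiv:2604.01373, 2026.
\bibitem{Rosenbrock} H. H. Rosenbrock, ``A Lyapunov function with applications to some nonlinear physical systems,'' \emph{Automatica}, vol. 1, pp. 31--53, 1963.
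\bibitem{DP} M. F. Doherty and J. D. Perkins, ``On the dynamics of distillation processes IV: Uniqueness and stability of the steady state in homogeneous continuous distillations,'' \emph{Chem. Eng. Sci.}, vol. 37, pp. 381--392, 1982.
\bibitem{RC} P. Rouchon and Y. Creff, ``Geometry of the flash dynamics,'' \emph{Chem. Eng. Sci.}, vol. 48, pp. 3141--3147, 1993.
\bibitem{AY} A. A. Alonso and B. E. Ydstie, ``Process systems, passivity and the second law of thermodynamics,'' \emph{Comput. Chem. Eng.}, vol. 20, pp. S1119--S1124, 1996.
\bibitem{CYF} D. P. Coffey, B. E. Ydstie, and C. A. Farschman, ``Distillation stability using passivity and thermodynamics,'' \emph{Comput. Chem. Eng.}, vol. 24, pp. 317--322, 2000.
\bibitem{YF} B. E. Ydstie and M. A. Fahrenkopf, ``Avoid instability in distillation using control based on the second law of thermodynamics,'' AIChE Annual Meeting, abstract 359c, 2014.
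\bibitem{BMRM} N. Bekiaris, G. A. Meski, C. M. Radu, and M. Morari, ``Multiple steady states in homogeneous azeotropic distillation,'' \emph{Ind. Eng. Chem. Res.}, vol. 32, pp. 2023--2038, 1993.
\bibitem{LDMM} M. Lee, C. Dorn, G. A. Meski, and M. Morari, ``Limit cycles in homogeneous azeotropic distillation,'' \emph{Ind. Eng. Chem. Res.}, vol. 38, pp. 2021--2027, 1999.
\bibitem{JS} E. W. Jacobsen and S. Skogestad, ``Multiple steady states in ideal two-product distillation,'' \emph{AIChE J.}, vol. 37, pp. 499--511, 1991.
\bibitem{Skogestad} S. Skogestad, ``Dynamics and control of distillation columns: A critical survey,'' \emph{Model. Identif. Control}, vol. 18, pp. 177--217, 1997.
\bibitem{Underwood} A. J. V. Underwood, ``Fractional distillation of multicomponent mixtures,'' \emph{Chem. Eng. Prog.}, vol. 44, pp. 603--614, 1948.
\bibitem{RAA} H.-K. Rhee, R. Aris, and N. R. Amundson, ``On the theory of multicomponent chromatography,'' \emph{Phil. Trans. R. Soc. Lond. A}, vol. 267, pp. 419--455, 1970.
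\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\end{thebibliography}
\end{document}
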